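# GLOBALLY OPTIMAL STABLE CONTROLLER SWITCHING WITHOUT STRUCTURAL ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear plant can be controlled by drawing one of $M$ feedback gains at each time step, independently and from a fixed distribution. Anonymous (2026) proved that policy gradient finds the best such distribution at rate $O(1/k)$, provided that a matrix advantage condition holds and the logits have bounded spread. By changing the algorithm, we obtain global optimality for every library, with neither hypothesis and with every iterate mean-square stable. We show that any stable policy is matched, up to cost $O(1/k)$, by a stable uniform mixture of $k$ controllers, once $k$ exceeds a threshold logarithmic in the number $n_u$ of inputs. The constants depend on one Lyapunov bound, and not on $M$ or the state dimension. When that bound is fixed, accuracy $\varepsilon$ takes $M^{O(\log n_u+1/\varepsilon)}$ policy evaluations. When $n_u$ is also fixed, the running time is a polynomial whose degree does not depend on $\varepsilon$. Under the Gap Exponential Time Hypothesis, both terms in the general exponent are necessary. Convergence and stability extend to unknown dynamics without a variance assumption.

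## 1 INTRODUCTION

Random switching among given controllers can outperform each of them, but choosing the switching probabilities is a nonconvex problem with a stability constraint. Global convergence of policy gradient is known when the gains themselves are optimized (Fazel et al. (2018); Jansch-Porto et al. (2023)). Less is known when the variables are the probabilities. Wu et al. (2023) study the synthesis of stabilizing switching laws. For controller mixtures in finite Markov decision processes, Zaki et al. (2022) give a policy-gradient bound that depends on the smallest probability the run assigns to a controller of the optimal mixture. Such finite problems are NP-hard in general (Vlassis et al. (2012); Banijamali et al. (2019)).

The closest work is Anonymous (2026), whose model we adopt. Its global convergence theorem assumes that the optimal mixture has a nonpositive advantage in every state direction at every iterate. It also assumes that the iterates stay in a region of smoothness, and its $O(1/k)$ rate needs bounded logit spread. A separate step-size rule preserves stability, but is not shown to reach the best stable policy. The advantage condition is restrictive: if it holds throughout a neighborhood of the optimum, then switching brings no benefit (Proposition 1).

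Our approach comes from sparse approximation by sampling. This idea is used for games by Althöfer (1994), Lipton et al. (2003) and Barman (2015). The corresponding grid search approximates polynomials of fixed degree on the simplex (de Klerk et al. (2006)). Those results do not cover the switching cost, which has unbounded degree and can be infinite at a sampled mixture. Our lower bounds build on the conflict graphs of Feige et al. (1996), the birthday repetition of Aaronson et al. (2014), and its use for equilibria by Braverman et al. (2015) and Babichenko et al. (2016).

**Contributions.** First, we prove a sparse approximation theorem that preserves stability and is free of the state dimension. It gives global convergence for every library, in quasi-polynomial time at fixed accuracy and Lyapunov bound. Second, we compress any library to a size independent of $M$ and of the state dimension, which gives a faster algorithm for plants with few inputs. Third, we extend convergence and stability to unknown dynamics. Finally, we prove matching lower bounds on the general running-time exponent. Our method is a global search, and its rounds cost more than gradient steps. The lower bounds show that, under standard complexity hypotheses, no polynomial-time method has the same guarantee.

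## 2 PROBLEM STATEMENT AND NOTATION

The plant is $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^{n_u}$ and $\Sigma_0=\mathbb E[x_0x_0^\top]\succ0$. A *policy* is a distribution $p$ on the indices of the gains $K_1,\dots,K_M$. The indices $\sigma(t)\sim p$ are independent of each other and of $x_0$, and $u_t=-K_{\sigma(t)}x_t$. Given $Q\succeq0$ and $R\succ0$, put
$$F_m=A-BK_m,\qquad C_m=Q+K_m^\top RK_m,\qquad \mathcal T_p(S)=\sum_mp(m)F_m^\top SF_m .$$
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Logarithms are natural.

**Performance objective.** For $\gamma\in(0,1]$, the cost is
$$J(p)=\mathbb E\sum_{t\ge0}\gamma^tx_t^\top C_{\sigma(t)}x_t .$$
A policy is *admissible* if $\gamma\mathcal T_p$ has spectral radius below one. In that case $J(p)=\operatorname{Tr}(P_p\Sigma_0)$, where $P_p$ is the unique solution of
$$\sum_mp(m)A_{p,m}=0,\qquad A_{p,m}:=C_m+\gamma F_m^\top P_pF_m-P_p. \tag{1}$$
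Fix a positive $c\ge\max_m\|C_m\|$. We measure errors in the unit $s=c\operatorname{Tr}\Sigma_0$.

**Mean-square stability.** A policy is *mean-square stable* (MSS) if $\mathcal T_p$ has spectral radius below one. Equivalently, $S_p=\sum_{t\ge0}\mathcal T_p^t(I)$ converges. This happens exactly when $S=I+\mathcal T_p(S)$ has a unique solution and that solution is positive definite. Stability and cost can therefore be evaluated exactly, in polynomial time, for rational data.

For an MSS policy, define
$$H(p)=1+\max_{m:\,p(m)>0}\|F_m^\top S_pF_m\|.$$
Apart from the added one and the restriction to the support, this is the quantity in the step-size rule of Anonymous (2026). The definitions give
$$I\preceq S_p\preceq H(p)I,\qquad 0\preceq P_p\preceq cS_p. \tag{2}$$

**Benchmark.** As in that paper's algorithm, an initial MSS policy $p_0$ is given. We set
$$J^\star=\inf\{J(q):q\text{ MSS}\},\qquad J_H^\star=\inf\{J(q):q\text{ MSS},\ H(q)\le H\}.$$
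To optimize over all admissible policies instead, replace $(A,B,\gamma)$ by $(\sqrt\gamma A,\sqrt\gamma B,1)$. Costs are unchanged and admissibility becomes stability, so our results cover that benchmark too.

**Relation to the advantage condition.** For an optimal admissible policy $p^\star$, Assumption 1 of Anonymous (2026) requires at each iterate $p$ that
$$\sum_mp^\star(m)A_{p,m}\preceq0. \tag{3}$$

**Proposition 1 (Scope of the advantage condition).** *If (3) holds for all full-support $p$ near $p^\star$, then each controller in the support of $p^\star$, used alone, costs at most $J(p^\star)$.*

Thus, whenever mixing beats every single controller, (3) fails at policies arbitrarily close to the optimum. We do not use (3) below. All proofs are in the appendices.

## 3 POLICY OPTIMIZATION WITH KNOWN DYNAMICS

### 3.1 Sparse Stable Policies

Call $p$ *$k$-uniform* if every $kp(m)$ is an integer. Such a policy draws uniformly from a list of $k$ controllers, with repetitions allowed. There are at most $M^k$ of them.

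**Theorem 1 (Sparse approximation).** *Let $q$ be MSS with $H(q)\le H$, and let*
$$k\ge44H^2(1+2\log n_u). \tag{4}$$
*Then there is a $k$-uniform MSS policy $p$ with*
$$H(p)\le2H,\qquad J(p)\le J(q)+\frac{11\,sH^3}{k}.$$

The proof samples the list from $q$. Concentration gives stability, but by itself yields only a cost error of order $k^{-1/2}$. To obtain $1/k$, we reveal each entry of the list when the trajectory first uses it. At time $t$, the controller is then a fresh draw from $q$ except with probability at most $t/k$.

### 3.2 Global Convergence

**Algorithm 1.** For $k=1,2,\dots$:

1. Solve the Lyapunov equation of each $k$-uniform policy, and discard those that are not MSS.
2. Let $p_k$ have the least cost among the remaining policies and $p_{k-1}$.

Rejected candidates are never applied to the plant.

**Theorem 2 (Global convergence with stability).** *For every plant and library with an MSS initial policy, all $p_k$ are MSS and $J(p_k)$ decreases to $J^\star$. For every MSS policy $q$ and every $k\ge44H(q)^2(1+2\log n_u)$,*
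$$J(p_k)-J(q)\le\frac{11\,sH(q)^3}{k}.$$
*In particular, $J(p_k)-J^\star=O(1/k)$ whenever the infimum is attained.*

The constant depends only on the cost unit and the comparison policy. Individual controllers may be unstable, the stable set may be disconnected, and the optimum may lie on the boundary of the simplex. Any other MSS candidates, such as policy-gradient iterates, may be added in step 2 without affecting the theorem.

### 3.3 Library Compression and Running Time

A plant with few inputs cannot distinguish many bounded controllers, however large its state is.

**Lemma 1 (Library compression).** *Let $H\ge H(p_0)$ and $0<\delta\le1/(40H^3)$. One can compute in polynomial time a sublibrary $\mathcal N$, with*
$$\log|\mathcal N|=O(H^3n_u^3/\delta^2),$$
*and a map $\varphi$ from $\{m:\|F_m\|^2\le H\}$ to $\mathcal N$ with the following property. If $q$ is MSS and $H(q)\le H$, then the law $q'$ of $\varphi(m)$, for $m\sim q$, is MSS and*
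$$J(q')\le J(q)+180\,s\,\delta H^4 .$$

We now state the computational task. The input consists of the rational data of Section 2, an integer $H\ge H(p_0)$ and a rational $\varepsilon\in(0,1]$. Its bit length is $N$. The *approximation problem* is to output an MSS policy $p$ with
$$J(p)\le J_H^\star+\varepsilon s.$$

**Theorem 3 (Running time).** *There is an absolute constant $C$ such that the approximation problem can be solved deterministically in time*
$$\min\Big\{M,\ \exp\big(CH^{11}n_u^3/\varepsilon^2\big)\Big\}^{k}\operatorname{poly}(N,k),\qquad k=O\big(H^2\log(2n_u)+H^3/\varepsilon\big).$$

The first term of the minimum gives time $N^{O(\log N+1/\varepsilon)}$ for bounded $H$. The second gives time $2^{\operatorname{poly}(H,n_u,1/\varepsilon)}\operatorname{poly}(N)$, where the state dimension and the library size enter through a polynomial of fixed degree.

## 4 POLICY LEARNING FROM SAMPLED TRAJECTORIES

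Suppose now that $A$, $B$ and $\Sigma_0$ are unknown and that $p_0$ has full support. The learner observes the states and selected controllers along trajectories with i.i.d. initial states.

It first runs $p_0$ until, for each $m$, the initial states observed with $\sigma(0)=m$ span $\mathbb R^n$. These transitions determine every $F_m$. In round $k$, it forms the empirical second moment $\widehat\Sigma_k$ of the first $k^3$ initial states. It then chooses $p_k$ to minimize $\operatorname{Tr}(P_p\widehat\Sigma_k)$ over $p_0$ and the $k$-uniform MSS policies.

**Theorem 4 (Convergence with unknown dynamics).** *Every executed policy is MSS. Almost surely, the first phase ends and $J(p_k)\to J^\star$. If $\mathbb E|x_0|^4<\infty$ and $J^\star$ is attained, then $J(p_k)-J^\star=O(1/k)$ almost surely.*

No bound on gradient variance is needed, and stability requires no prior model. The identification step is elementary because the model of Anonymous (2026) has exact state observations and no process noise.

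## 5 LIMITS OF GLOBAL OPTIMIZATION

We use the Gap Exponential Time Hypothesis of Dinur (2016) and Manurangsi & Raghavendra (2017). The bounded-degree form below follows by the linear-size reduction of Papadimitriou & Yannakakis (1991).

**Gap-ETH.** *There are constants $c_0,\delta_0>0$ and $d\ge1$ with the following property. Consider 3-CNF formulas with $\nu$ clauses, each sharing variables with at most $d$ others. No algorithm running in time $O(2^{c_0\nu})$ distinguishes satisfiable formulas from those in which every assignment violates at least $\delta_0\nu$ clauses.*

**Theorem 5 (Lower bounds).** *The following hold for instances with $\gamma<1$ and $Q,R,\Sigma_0\succ0$.*

*(a) Assume Gap-ETH. There are positive constants $H_0,\varepsilon_0,c_1$ such that, for $H=H_0$:*

- *no algorithm solves the approximation problem with $\varepsilon=\varepsilon_0$ in time $N^{c_1\log N}$;*
- *for every constant $b$, no algorithm solves it for all $\varepsilon$ in time $N^{(\log N)^b+c_1/\varepsilon}$.*

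*(b) For $n_u=1$, the problem is NP-hard when $H$ is an absolute constant and $1/\varepsilon$ is polynomial in $M$. It is also NP-hard when $\varepsilon=1$ and $H$ is polynomial in $M$.*

*(c) There is a constant $H$ for which neither the error order $1/k$ nor the threshold order $\log n_u$ in Theorem 1 can be improved, even if the $k$ controllers may have arbitrary weights.*

Part (a) matches both terms of the exponent $\log N+1/\varepsilon$. Together, (a) and (b) show that the dependence on any one of $H$, $n_u$ and $1/\varepsilon$ cannot be made polynomial, even with the other two fixed. Part (c) uses no complexity hypothesis.

## 6 CONCLUSION AND FUTURE WORK

The best stable state-independent switching policy can be approximated for every library, with no condition on the optimization landscape. For bounded $H$, the worst-case running-time exponent has order $\log N+1/\varepsilon$ under Gap-ETH. We have not optimized the powers of $H$, and the bounds are too large for practical use on weakly damped plants. The sharp dependence on $H$ remains open, as does learning from noisy observations.

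## A PROOFS FOR POLICY OPTIMIZATION WITH KNOWN DYNAMICS

Throughout this appendix, rescale $(Q,R)$ and $\Sigma_0$ so that $c=\operatorname{Tr}\Sigma_0=1$. This divides all costs by $s$ and leaves $H(p)$ unchanged.

### A.1 Proof of Proposition 1

The admissible set is relatively open and $P_p$ is continuous on it. Hence (3) holds at all policies near $p^\star$. Fix $l$, let $e_l$ be the point mass at $l$, and put $p=p^\star+\tau(e_l-p^\star)$ for small $\tau>0$. By (1) and (3),
$$0\preceq\frac1\tau\sum_m\big(p(m)-p^\star(m)\big)A_{p,m}\ \longrightarrow\ A_{p^\star,l}\qquad(\tau\downarrow0).$$
The matrices $A_{p^\star,l}$ are thus positive semidefinite, and their $p^\star$-average is zero. They therefore vanish on the support of $p^\star$. For such $l$,
$$P_{p^\star}=C_l+\gamma F_l^\top P_{p^\star}F_l.$$
Iterating gives $\sum_t\gamma^t(F_l^t)^\top C_lF_l^t\preceq P_{p^\star}$. Take the trace against $\Sigma_0$. □

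### A.2 Proof of Theorem 1

Write $S=S_q$ and $P=P_q$. Draw $m_1,\dots,m_k$ independently from $q$, and let $\hat p$ be their empirical distribution. All controller indices in this proof lie in the support of $q$.

**Step 1: stability.** Put $Y_m=F_m^\top SF_m$, so that $0\preceq Y_m\preceq(H-1)I$. The matrix
$$Y_m-Y_l=(F_m-F_l)^\top SF_m+F_l^\top S(F_m-F_l)$$
has norm at most $H$. Its rank is at most $2n_u$, because $F_m-F_l=B(K_l-K_m)$. Its Schatten $r$-norm is therefore at most $H(2n_u)^{1/r}$. That rank can replace dimension in matrix concentration is known (Magen & Zouzias (2011)); we derive the form we need.

For $r\ge2$, the inequality of Ball et al. (1994) gives
$$\tfrac12\big(\|X+Y\|_r^2+\|X-Y\|_r^2\big)\le\|X\|_r^2+(r-1)\|Y\|_r^2 .$$
By induction, $\mathbb E\|\sum_i\epsilon_iX_i\|_r^2\le(r-1)\sum_i\|X_i\|_r^2$ for independent uniform signs $\epsilon_i$.

Let $Z=\|\mathcal T_{\hat p}(S)-\mathcal T_q(S)\|$ and $r=2+2\log n_u$, so that $(2n_u)^{2/r}\le e$. Symmetrizing with an independent copy $(m_i')$ and using (4),
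$$\mathbb EZ\le\frac1k\,\mathbb E\Big\|\sum_i\epsilon_i(Y_{m_i}-Y_{m_i'})\Big\|_r\le H\sqrt{\frac{e(r-1)}k}\le\frac14 .$$
Changing one $m_i$ changes $Z$ by at most $H/k$. The bounded-differences inequality (McDiarmid (1989)) gives $\mathbb P(Z>\mathbb EZ+a)\le e^{-2ka^2/H^2}$. Hence the event $\mathcal G=\{Z\le\frac12\}$ satisfies
$$\mathbb P(\mathcal G^c)\le e^{-k/(8H^2)}\le\min\Big\{\frac1{11},\frac{3H^2}k\Big\}. \tag{5}$$
Here and below we use $e^{-y}\le1/(ey)$.

On $\mathcal G$ we have $\mathcal T_{\hat p}(S)\preceq S-I/2$. Apply $\mathcal T_{\hat p}^t$ and sum over $t$. It follows that $\hat p$ is MSS, with
$$P_{\hat p}\preceq S_{\hat p}\preceq2S,\qquad H(\hat p)\le2H. \tag{6}$$

**Step 2: revealing the list along the trajectory.** Let $i_0,i_1,\dots$ be uniform on $\{1,\dots,k\}$, independent of each other, of the list and of $x_0$. Run the plant with $\sigma(t)=m_{i_t}$. Conditionally on the list, this is the policy $\hat p$. Unconditional expectations below also average over the list.

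Condition on $x_0$ and on $(i_j,m_{i_j})$ for $j<t$. This fixes $x_t$, and the entries at unused positions remain independent with law $q$. The position $i_t$ has been used before with probability at most $t/k$. This is the collision estimate behind the finite de Finetti theorem of Diaconis & Freedman (1980).

Put $a_t=\mathbb E|x_t|^2$. It follows that, for symmetric matrices $V_m\preceq HI$ with $\sum_mq(m)V_m=0$,
$$\mathbb E\big[x_t^\top V_{\sigma(t)}x_t\big]\le\frac{Ht}k\,a_t. \tag{7}$$

First take $V_m=I+Y_m-S$. Let $v_t=\mathbb E[x_t^\top Sx_t]$ and $T=\lceil k/(2H)\rceil$. For $t<T$, (7) and (2) give
$$v_{t+1}\le v_t-\tfrac12a_t\le\Big(1-\frac1{2H}\Big)v_t .$$
Since $v_0\le H$, we obtain
$$\sum_{t<T}t\,a_t=\sum_{j=1}^{T-1}\sum_{t=j}^{T-1}a_t\le2\sum_{j=1}^{T-1}v_j\le4H^2,\qquad 2v_T\le2He^{-k/(4H^2)}\le\frac{3H^3}k. \tag{8}$$

**Step 3: cost.** Next take $V_m=A_{q,m}$. These matrices have $q$-average zero by (1), and $A_{q,m}\preceq I+Y_m\preceq HI$ by (2). Telescoping, and then using (7) and (8),
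$$\mathbb E\sum_{t<T}\gamma^tx_t^\top C_{\sigma(t)}x_t
=J(q)-\gamma^T\mathbb E[x_T^\top Px_T]+\sum_{t<T}\gamma^t\,\mathbb E[x_t^\top A_{q,\sigma(t)}x_t]
\le J(q)+\frac{4H^3}k .$$
On $\mathcal G$, the expected cost from time $T$ onward, given the list and $x_T$, is at most $2x_T^\top Sx_T$ by (6). Costs are nonnegative, so
$$\mathbb E[J(\hat p);\mathcal G]\le J(q)+\frac{4H^3}k+2v_T\le J(q)+\frac{7H^3}k .$$
Since $J(q)\le H$, (5) yields $\mathbb E[J(\hat p)-J(q);\mathcal G]\le10H^3/k$. Also $\mathbb P(\mathcal G)\ge10/11$. Some list in $\mathcal G$ therefore has $J(\hat p)-J(q)\le11H^3/k$. □

### A.3 Proof of Theorem 2

Stability and monotonicity hold by construction. The policy given by Theorem 1 is a candidate in round $k$, which proves the bound. Hence $\lim_kJ(p_k)\le J(q)$ for every MSS policy $q$, while $J(p_k)\ge J^\star$ for all $k$. □

### A.4 Proof of Lemma 1

Put $\lambda=1-1/(2H)$. If $H(q)\le H$, then $\mathcal T_q(S_q)\preceq(1-1/H)S_q\preceq\lambda^2S_q$. A product $\Phi_j$ of $j$ independent closed-loop matrices drawn from $q$ therefore satisfies
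$$\big(\mathbb E|\Phi_jx|^2\big)^{1/2}\le\sqrt H\,\lambda^j|x|. \tag{9}$$
Such a policy uses only controllers with $\|F_m\|^2\le H$. Discard all others.

Let $\bar F=\sum_mp_0(m)F_m$, so that $\|\bar F\|\le\sqrt H$. Applying (9) to $p_0$ and using Jensen's inequality gives $\|\bar F^j\|\le\sqrt H\lambda^j$.

**Step 1: the sublibrary.** Let the columns of $U$ be an orthonormal basis of the range of $B$. Write $F_m=\bar F+UD_m$, where $\|D_m\|\le2\sqrt H$. Define
$$L_m=\begin{bmatrix}D_m\\R^{1/2}K_m\end{bmatrix},\qquad W=\sum_{j\ge0}\lambda^{-j}\bar F^j(UU^\top+\Sigma_0)(\bar F^j)^\top .$$
The matrix $L_m$ has at most $2n_u$ rows, and
$$\|L_m\|_F^2\le5Hn_u,\qquad \operatorname{Tr}W\le2H^2(n_u+1).$$
Choose greedily a maximal $\delta$-separated set $\mathcal N$ for the distance $\|(L_m-L_l)W^{1/2}\|_F$. Let $\varphi(m)\in\mathcal N$ be within $\delta$ of $m$.

This takes polynomial time. The projector $UU^\top$ is rational, and $W$ solves $W=UU^\top+\Sigma_0+\lambda^{-1}\bar FW\bar F^\top$. The squared distance is the rational number
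$$\operatorname{Tr}\big[(F_m-F_l)W(F_m-F_l)^\top\big]+\operatorname{Tr}\big[R(K_m-K_l)W(K_m-K_l)^\top\big].$$

Sudakov's minoration (Ledoux & Talagrand (1991), Chapter 3) states that a finite $\delta$-separated subset $\mathcal X$ of a Euclidean space satisfies $\delta\sqrt{\log|\mathcal X|}\le C\,\mathbb E\max_{x\in\mathcal X}\langle\Xi,x\rangle$. Here $\Xi$ is standard Gaussian and $C$ is absolute. In our case,
$$\langle\Xi,L_mW^{1/2}\rangle\le\|L_m\|_F\|\Xi W^{1/2}\|_F,\qquad \mathbb E\|\Xi W^{1/2}\|_F^2\le2n_u\operatorname{Tr}W.$$
Hence $\log|\mathcal N|=O(H^3n_u^3/\delta^2)$.

**Step 2: stability.** Draw $\sigma(t)$ independently from $q$. From the same $x_0$, let $x_t$ follow $\sigma(t)$ and let $x_t'$ follow $\varphi(\sigma(t))$. Put
$$E_m=L_{\varphi(m)}-L_m,\qquad w_t=E_{\sigma(t)}x_t'.$$
Fix a finite horizon $T$, and write $\|y\|_T^2=\sum_{t\le T}\mathbb E|y_t|^2$ for a process $y$.

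If $w_t^{(1)}$ denotes the upper block of $w_t$, then
$$x_{t+1}'-x_{t+1}=F_{\sigma(t)}(x_t'-x_t)+Uw_t^{(1)}.$$
The vector $w_t$ is independent of the switching after time $t$. By (9) and the inequalities of Minkowski and Young,
$$\|x'-x\|_T\le\sum_{j\ge0}\sqrt H\lambda^j\,\|w\|_T=2H^{3/2}\|w\|_T. \tag{10}$$

To bound $w$, expand around $\bar F$:
$$x_t'=\bar F^tx_0+\sum_{j<t}\bar F^jU\,D_{\varphi(\sigma(t-1-j))}\,x'_{t-1-j}.$$
The definition of $W$ gives, for all $m$ and $j$,
$$\|E_m\bar F^jU\|_F^2+\|E_m\bar F^j\Sigma_0^{1/2}\|_F^2\le\delta^2\lambda^j .$$
The switching is independent of $x_0$. Moreover $\sum_j\lambda^{j/2}\le4H$ and $\|x'\|_T\ge1$. Therefore
$$\|w\|_T\le\delta\sqrt{2H}+8\delta H^{3/2}\|x'\|_T\le10\,\delta H^{3/2}\|x'\|_T. \tag{11}$$
Combining (10) and (11),
$$\|x'-x\|_T\le20\,\delta H^3\|x'\|_T\le\tfrac12\|x'\|_T.$$
Since $\|x\|_T\le\sqrt H$, we get $\|x'\|_T\le2\sqrt H$ for every $T$. As $\Sigma_0\succ0$, the series defining $S_{q'}$ converges. Thus $q'$ is MSS.

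**Step 3: cost.** The number $\sqrt{J(q)}$ is the infinite-horizon norm of the process $\gamma^{t/2}(Q^{1/2}x_t,R^{1/2}K_{\sigma(t)}x_t)$, and likewise for $q'$. Since $C_m\preceq I$, the triangle inequality gives
$$\big|\sqrt{J(q')}-\sqrt{J(q)}\big|\le\sup_T\big(\|x'-x\|_T+\|w\|_T\big)\le60\,\delta H^{7/2}.$$
Multiply by $\sqrt{J(q')}+\sqrt{J(q)}\le3\sqrt H$. □

### A.5 Proof of Theorem 3

Let $k$ be the least integer satisfying (4) and $k\ge22H^3/\varepsilon$. Apply Lemma 1 with $2H$ in place of $H$ and with $\delta=\varepsilon/(360(2H)^4)$. Return the cheapest $k$-uniform MSS policy supported on $\mathcal N$. This takes at most $|\mathcal N|^k$ evaluations, which gives the stated time.

Let $q$ be MSS with $H(q)\le H$. Theorem 1 gives a $k$-uniform policy $p$ with $H(p)\le2H$ and $J(p)\le J(q)+\varepsilon/2$. Its image under $\varphi$ is $k$-uniform. By Lemma 1, that image is MSS and costs at most $J(q)+\varepsilon$. Take the infimum over $q$. □

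## B PROOFS FOR POLICY LEARNING FROM SAMPLED TRAJECTORIES

### B.1 Proof of Theorem 4

Suppose the initial states observed with controller $m$ span a proper subspace $V$. Each new trajectory enlarges this span with probability $p_0(m)\mathbb P(x_0\notin V)$, which is positive because $\Sigma_0\succ0$. Only $nM$ enlargements are needed, so the first phase ends almost surely. The equations $x_1=F_mx_0$ then determine all $F_m$. All later stability tests and matrices $P_p$ are exact, so every executed policy is MSS.

Put $\omega_k=\|\Sigma_0^{-1/2}\widehat\Sigma_k\Sigma_0^{-1/2}-I\|$. Since $P_p\succeq0$, every MSS policy satisfies
$$|\operatorname{Tr}(P_p\widehat\Sigma_k)-J(p)|\le\omega_kJ(p).$$
The strong law of large numbers gives $\omega_k\to0$ almost surely. By Theorem 1, for each MSS policy $q$ and all large $k$,
$$J(p_k)\le\frac{1+\omega_k}{1-\omega_k}\Big(J(q)+\frac{11\,sH(q)^3}k\Big).$$
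This proves convergence. With finite fourth moments, the law of the iterated logarithm for $k^3$ samples gives $\omega_k=o(1/k)$ almost surely. Taking $q$ optimal proves the rate. □

## C PROOFS FOR LIMITS OF GLOBAL OPTIMIZATION

Let $G$ be the identity plus the adjacency matrix of a graph on $\{1,\dots,M\}$ with independence number $\alpha$. The theorem of Motzkin & Straus (1965) states that, over probability vectors $p$,
$$\min_p p^\top Gp=1/\alpha. \tag{12}$$
Vlassis et al. (2012) used this identity for state-independent policies in finite decision processes. We realize the quadratic form by linear feedback with a bounded Lyapunov matrix.

### C.1 A Plant for a Quadratic Form

Suppose the vertices are divided into $g$ nonempty groups. Call a policy *balanced* if it gives mass $1/g$ to each group.

Fix $\beta\le1/6$ with $1/\beta$ an integer. Choose rational constants $a>0$ and $\gamma\in[\frac12,1)$ such that
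$$(1-\beta)a^2<1\le\gamma(1-\beta/2)a^2 .$$
Take $A=0$ and $B=Q=R=I$. The matrices $F_m=-K_m$ can then be chosen freely, and the stage cost is $|x_t|^2+|x_{t+1}|^2$.

**Main block.** On an orthonormal basis $e_0,e_1,\dots,e_M,f_1,\dots,f_M$, set
$$F_me_0=e_m,\qquad F_me_l=G_{ml}f_l,\qquad F_mf_l=0\qquad(1\le l\le M).$$
These maps have norm at most one, and any product of three of them vanishes. From $x_0=e_0$ we have $|x_1|=1$ and $\mathbb E|x_2|^2=p^\top Gp$.

**Optional test coordinates.** When $\beta g$ is an integer, we may add one scalar coordinate for each set $\mathcal I$ of $\beta g$ groups. On this coordinate, $F_m$ multiplies by $0$ if the group of $m$ belongs to $\mathcal I$, and by $a$ otherwise. These coordinates play the role of the subset games that enforce uniformity in the equilibrium reductions cited in Section 1.

Call a group *light* if its mass is below $1/(2g)$, and *heavy* otherwise. If all groups in $\mathcal I$ are light, the second moment of its coordinate is multiplied at each step by more than $(1-\beta/2)a^2\ge1/\gamma$. Hence, when the tests are present,
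$$\text{every admissible policy has fewer than }\beta g\text{ light groups}. \tag{13}$$

For a balanced policy, each test multiplier equals $(1-\beta)a^2<1$. With or without tests, every balanced policy is therefore MSS with $H(p)\le H_0$, for an integer $H_0$ depending only on $\beta$ and $a$. Let $p_0$ be balanced and uniform within each group.

**Cost.** Take $c=3$ and $\Sigma_0=e_0e_0^\top+I/(g^2n)$, so that $s\le6$. Every admissible policy has
$$J(p)=2+\gamma+\gamma(1+\gamma)\,p^\top Gp+\frac{\operatorname{Tr}P_p}{g^2n}. \tag{14}$$
The last term is nonnegative, and at most $3H_0/g^2$ for balanced policies.

Suppose some independent set contains one vertex from every group. The uniform policy on it is balanced and has quadratic form $1/g$. Since $\gamma(1+\gamma)\ge3/4$, any solution $p$ of the approximation problem with $H=H_0$ then satisfies
$$p^\top Gp\le\frac1g+\frac{4H_0}{g^2}+8\varepsilon. \tag{15}$$

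### C.2 Proof of Theorem 5(a)

We may take $\delta_0$ rational, $\beta\le\delta_0/6$ and $\nu$ large. Partition the clauses into $g$ groups of at most $3\nu/g$ clauses each.

The vertices of a group are the assignments to its variables that satisfy all its clauses. A group without clauses has one empty assignment. If some group has no vertex, the formula is unsatisfiable and we stop. Join two vertices when they *conflict*, that is, give different values to a common variable. Distinct vertices of one group always conflict, and $M\le g\,2^{9\nu/g}$.

A satisfying assignment gives an independent set meeting every group, so (15) holds for satisfiable formulas. Call a formula *far* if every assignment violates at least $\delta_0\nu$ clauses. We show that far formulas violate (15) for two choices of parameters.

**The term $1/\varepsilon$.** Take $g=\lceil\nu/\log\nu\rceil$, use no tests, and set $\varepsilon=\delta_0/(48g)$. Then $N=\nu^{O(1)}$.

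An independent set of size $\alpha$ extends to an assignment that satisfies all clauses in $\alpha$ groups. For a far formula, this forces $(g-\alpha)3\nu/g\ge\delta_0\nu$. By (12), every policy has
$$p^\top Gp\ge(1+\delta_0/3)/g,$$
which exceeds the bound (15) for large $\nu$.

Evaluating $p^\top Gp$ at the output therefore distinguishes the two cases. Running time $N^{(\log N)^b+c_1/\varepsilon}$ would give total time $2^{O(c_1\nu)+o(\nu)}$. For small $c_1$, this contradicts Gap-ETH.

**The term $\log N$.** Let $g$ be the largest multiple of $1/\beta$ not exceeding $\sqrt\nu$, and include the tests. There are at most $2^g$ of them, so $N=2^{O(\sqrt\nu)}$.

Say that two clauses are *linked* if they share a variable. We choose the partition so that any two distinct groups have at most $7d^2\nu/g^2$ links between them. The greedy construction follows Babichenko et al. (2016). Insert the clauses one at a time. Call a group *full* if it has at least $2\nu/g$ clauses, and call a pair of groups *saturated* if it has at least $6d^2\nu/g^2$ links. Put each clause in a group that is not full and forms no saturated pair with a group containing one of its linked clauses.

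Such a group always exists. Fewer than $g/2$ groups are full. Each group has at most $3\nu/g$ clauses, so it belongs to at most $g/(2d)$ saturated pairs. The linked clauses thus exclude at most $g/2$ further groups. An insertion adds at most $d\le d^2\nu/g^2$ links to an unsaturated pair, which proves the bound on links.

Now let the formula be far and let $p$ be admissible. By (13), the light groups contain at most $3\beta\nu\le\delta_0\nu/2$ clauses. Independently for each heavy group, draw a vertex from $p$ conditioned on that group. Give each variable its value in one of the drawn vertices that contain it, or an arbitrary value if there is none.

This assignment violates at least $\delta_0\nu/2$ clauses in heavy groups. Each such clause is linked to a clause of another heavy group whose drawn vertex conflicts with that of its own group. There are at least $\delta_0\nu/4$ such links, and hence at least $\delta_0g^2/(28d^2)$ conflicting pairs of heavy groups. Taking expectations over the draws,
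$$p^\top Gp\ge2\cdot\frac1{4g^2}\cdot\frac{\delta_0g^2}{28d^2}=\frac{\delta_0}{56d^2}.$$
For $\varepsilon_0=\delta_0/(500d^2)$ and large $\nu$, this exceeds the bound (15). Running time $N^{c_1\log N}$ would again give total time $2^{O(c_1\nu)+o(\nu)}$, contradicting Gap-ETH for small $c_1$. □

### C.3 Proof of Theorem 5(b)

Given any graph, let $b_m\in\mathbb R^M$ have entries $(2G_{lm}-1)/M$, so that $|b_m|^2=1/M$. Use the state $x=(\xi,\psi,y,z)\in\mathbb R^M\times\mathbb R^M\times\mathbb R\times\mathbb R$ and the single-input dynamics
$$\xi_{t+1}=0,\qquad\psi_{t+1}=\xi_t,\qquad y_{t+1}=u_t,\qquad z_{t+1}=y_t .$$
For a parameter $\varrho\ge1$, controller $m$ applies $u=\varrho(e_m^\top\xi+b_m^\top\psi)$. Take
$$x^\top Qx=|x|^2+(y+z)^2,\qquad R=\varrho^{-2},\qquad\Sigma_0=I,\qquad\gamma=\tfrac12,\qquad c=5.$$
Then $s\le20M$. Along every switching sequence, $|x_t|=O(\varrho)|x_0|$ and $x_4=0$. All policies are therefore MSS with $H(p)\le H$, for some $H=O(\varrho^2)$.

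Only $u_0$ and $u_1$ can be nonzero, and their second moments do not depend on $p$. The cross term $y_tz_t$ has mean zero except at $t=2$, where its mean is
$$\mathbb E[u_0u_1]=\varrho^2(2p^\top Gp-1)/M.$$
Consequently
$$J(p)=\text{const}+\varrho^2\,p^\top Gp/M .$$
If $\varepsilon/\varrho^2=1/(25M^4)$, then by (12) any solution of the approximation problem satisfies
$$1/\alpha\le p^\top Gp<1/\alpha+1/M^2.$$
This determines $\alpha$, which is NP-hard to compute. The choices $(\varrho,\varepsilon)=(1,1/(25M^4))$ and $(\varrho,\varepsilon)=(5M^2,1)$ prove the two claims. □

### C.4 Proof of Theorem 5(c)

Use the plant of Appendix C.1 with $\beta=1/6$, $G=I$ and one vertex per group. The uniform policy $q$ has $H(q)\le H_0$.

First take $g=2k$ and no tests. A policy supported on at most $k$ controllers has $p^\top p\ge1/k$, whereas $q^\top q=1/(2k)$. By (14), its cost exceeds $J(q)$ by $\Omega(s/k)$ for large $k$.

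Next include the tests, with $g$ a multiple of $6$. Then $n_u\le2g+1+2^g$. By (13), every admissible policy uses more than $5g/6=\Omega(\log n_u)$ controllers. □
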